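# Identification in Discrete Choice Panel Data Models with Feedback and an Excluded Outcome Shifter

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-effects binary choice models typically lose point-identification when a covariate responds to past outcomes in an unrestricted, unit-specific way. We show that identification returns if the model contains a *shifter*: a covariate that moves the outcome, is i.i.d. over time within each unit, and does not enter the feedback process. Its distribution may depend arbitrarily on the individual effects. Our main result concerns models with finitely supported variables and time-invariant choice probabilities. Under overlap and a rank condition on the shifter, a common parameter is identified from finitely many periods under feedback if and only if the same is true under strict exogeneity. In the logit model we also allow continuous covariates, lagged outcomes and time effects. Under rank and no-separation conditions, a closed-form moment function identifies the coefficients from three periods, and it yields a $\sqrt n$-consistent estimator when covariates are bounded. The shifter may be binary. By contrast, a randomized binary instrument for a binary predetermined covariate generally leaves the logit coefficient unidentified at every panel length.

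## 1 Introduction

Covariates in panel data often react to earlier outcomes. A household's inventory reflects what it bought, and the coupons it receives depend on its purchase history. Such covariates are predetermined but not strictly exogenous. In linear and multiplicative models, the feedback from outcomes to covariates can be left unspecified (Arellano and Bond, 1991; Chamberlain, 2022).

The situation is much worse for binary outcomes. Under strict exogeneity, two periods identify the logit model (Rasch, 1960). Bonhomme, Dano and Graham (2023), hereafter BDG, show that no finite number of periods does so under unrestricted feedback. Bonhomme, Dano and Graham (2025) characterize all moment conditions that are robust to feedback and heterogeneity. In the binary logit model none is informative.

The literature has responded in three ways (see Bonhomme, 2026, for a survey). One is to compute bounds, as in BDG, Gao and Wang (2025), and Botosaru, Loh and Muris (2026). Another is to restrict the heterogeneity (Arellano and Carrasco, 2003) or the way covariates respond to it and to past outcomes (BDG, Section 6; Pigini and Bartolucci, 2022; Shin, 2025). The third is due to Honoré and Lewbel (2002). They use a continuous special regressor that has large support and is conditionally independent of the individual effect.

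This paper asks two questions. Can point-identification be recovered, with feedback as general as in BDG, from a covariate that has neither large support nor independence from the individual effect? If so, how much of what is known under strict exogeneity survives?

We use a covariate that we call a shifter. It affects the outcome, is i.i.d. over time with a unit-specific distribution, and affects later covariates only through the outcome. In effect it is an instrument for the *outcome*. When its coefficient is zero, the model reduces to that of BDG.

On the first question, we give a closed-form moment function for the logit model. Under rank and no-separation conditions it globally identifies all coefficients from three periods. Two periods are generally not enough.

On the second, we prove a general reduction for models with $J$ outcomes, finitely supported covariates and time-invariant choice probabilities. Under overlap and a signed rank condition, $(J+1)k$ periods with feedback reveal the distribution of a $k$-period strictly exogenous panel for a positively reweighted population. No functional form is used. Hence, in this class, feedback changes the number of periods needed but not which common parameters can be identified.

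We also give two-period results for log-concave and probit models. Finally, we show that in the logit model neither assumption on the shifter can be dropped, and that a conventional binary instrument is no substitute.

Our arguments build on several earlier ideas. A variable that predicts an outcome but is excluded from selection on that outcome is used for missing data by Tang, Little and Raghunathan (2003) and D'Haultfœuille (2010). Exchangeability of covariates within units is used by Altonji and Matzkin (2005), Arkhangelsky and Imbens (2022) and, with a lagged outcome, Ouyang and Yang (2024). The reweighting that exchanges two logit outcomes is of the kind used by Honoré and Weidner (2025) and made explicit by Dano, Honoré and Weidner (2026). Those two papers allow lagged outcomes but require the other covariates to be strictly exogenous. The same identity underlies the exchange algorithm of Murray, Ghahramani and MacKay (2006).

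Section 2 describes the model. Section 3 treats the three-period logit model, and Section 4 gives the main result. Section 5 considers other error distributions, Section 6 examines the assumptions, and Section 7 concludes. The appendix contains the proofs.

## 2 The model

We observe $n$ independent and identically distributed units for a fixed number $T$ of periods. We omit the unit index and write $Z^t=(Z_1,\dots,Z_t)$.

Each unit has a latent type $A$, with unrestricted distribution $\pi$ on a standard Borel space. In period $t$ the predetermined covariate $X_t$ is realized first, then the shifter $W_t$, and then the discrete outcome $Y_t$, with

$$\Pr(Y_t=y\mid Y^{t-1},X^t,W^t,A)=p(y\mid X_t,W_t,A).\tag{1}$$

**Assumption 1** (exclusion). *The distribution of $X_t$ given $(Y^{t-1},X^{t-1},W^{t-1},A)$ does not depend on $W^{t-1}$.*

We denote this distribution by $G_t(\cdot\mid y^{t-1},x^{t-1},a)$. It is the feedback process of BDG, and may depend in any way on the date, the type, and all past outcomes and covariates. The initial condition $G_1$ is also unrestricted.

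**Assumption 2** (transitory shifter). *The distribution of $W_t$ given $(Y^{t-1},X^t,W^{t-1},A)$ depends only on $A$ and is the same for all $t$.*

We denote this distribution by $H_a$ and leave it unrestricted.

For example, let $Y_t$ be a purchase, $X_t$ an inventory or a targeted coupon, and $W_t$ a transitory price or weather shock. Households may face different distributions of shocks, consume at different rates, and be targeted by different rules. Assumption 1 says that yesterday's shock matters for today's inventory or coupon only through what was bought.

This is a real restriction. It generally fails if covariates react to past utility shocks beyond the observed choice, a possibility that Rust (1987) also excludes.

Under the two assumptions, the joint distribution of the type and the data is

$$\pi(da)\;\underbrace{\prod_{t=1}^T G_t(dx_t\mid y^{t-1},x^{t-1},a)}_{\text{feedback}}\;\underbrace{\prod_{t=1}^T p(y_t\mid x_t,w_t,a)\,H_a(dw_t)}_{\text{outcomes and shifters}}.\tag{2}$$

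The feedback term does not involve $w^T$, which proves the following lemma.

**Lemma 1.** *Under Assumptions 1 and 2, the shifters $W_1,\dots,W_T$ are independent given $(Y^T,X^T,A)$. The conditional distribution of $W_t$ is proportional to $p(Y_t\mid X_t,w,A)H_A(dw)$.*

Thus, when $W_t$ is viewed as the dependent variable, $(Y_t,X_t)$ is *strictly* exogenous, whatever the feedback process. This reversal drives all our positive results.

## 3 Point-identification in three-period logit panels

### 3.1 Assumptions and result

Let $Y_t\in\{0,1\}$, let $X_t$ be a vector and $W_t$ a scalar, and suppose that

$$p(1\mid x,w,a)=\Lambda(x'\theta+\beta w+\alpha),\qquad \Lambda(u)=\frac{e^u}{1+e^u},\tag{3}$$

where $\alpha=\alpha(a)\in\mathbb R$. The vector $X_t$ may include continuous variables, time dummies and functions of past outcomes.

Write $\gamma=(\theta',\beta)'$ and $\Delta Z=Z_2-Z_1$, and let $R=(\Delta X',\Delta W)'$. Let $W^-$ and $W^+$ be the smaller and the larger of $W_1$ and $W_3$. Define

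$$\phi(\gamma)=\operatorname{sgn}(W_1-W_3)\,\exp(-\Delta Y\cdot R'\gamma),\qquad V=(Y_1,X_1,X_2,W_2,W^-,W^+).\tag{4}$$

**Assumption 3.** *$\beta\ne0$ and $\Pr(W_1\neq W_3)>0$. Conditional on $W_1\ne W_3$:*

*(i) there is no $v\neq0$ such that $v'\Delta X=0$ almost surely;*

*(ii) there is no vector $b$ such that $(2Y_1-1)R'b>0$ almost surely.*

Part (i) is the usual rank condition. Part (ii) says that the sign of a linear index in $R$ cannot predict $Y_1$ perfectly.

Part (ii) holds whenever $G_2(\cdot\mid 0,x_1,a)$ and $G_2(\cdot\mid 1,x_1,a)$ have the same null sets, because the distributions of $R$ given $Y_1=0$ and $Y_1=1$ then do too. This covers the interior feedback processes of BDG.

**Theorem 1.** *Let $T\geq3$, and let (3) and Assumptions 1 and 2 hold. Then*

$$\mathbb E[\phi(\gamma)\mid V,A]=0.\tag{5}$$

*If Assumption 3 also holds, then $\gamma$ is the only $\tilde\gamma$ such that $\mathbb E[\phi(\tilde\gamma)\mid V]=0$ almost surely. In particular, $(\theta,\beta)$ is point-identified.*

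The moment function combines two exchanges. The exponential weight exchanges the two outcomes in the logit likelihood:

$$p(Y_1\mid X_1,W_1,A)\,p(Y_2\mid X_2,W_2,A)\,e^{-\Delta Y\cdot R'\gamma}=p(Y_2\mid X_1,W_1,A)\,p(Y_1\mid X_2,W_2,A).\tag{6}$$

The feedback term $G_2$ does not involve $Y_2$, so we can sum over $Y_2$. This removes $W_1$ from the right-hand side. After reweighting, $W_1$ is therefore exchangeable with $W_3$, and the sign of their difference has mean zero.

**Remark 1.** Identity (6) holds whenever the outcome distribution is proportional to $\exp\{y'u(x,w;\gamma)\}\nu_a(dy)$, with the weight $\exp(-\Delta Y'\Delta u)$. Hence (5) also holds in multinomial logit and binomial logit models. We claim uniqueness of the solution only for (3).

### 3.2 Estimation

Let $\lambda$ be a probability measure with a positive density on the Euclidean space containing $V$. In the spirit of Domínguez and Lobato (2004), let $\hat\gamma$ minimize

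$$\int\Big(\frac1n\sum_{i=1}^n\phi_i(\tilde\gamma)\mathbf 1\{V_i\le v\}\Big)^2\lambda(dv)$$

over a compact convex set that has $\gamma$ in its interior.

**Corollary 1.** *Under all the conditions of Theorem 1, if $X_t$ and $W_t$ are bounded, then $\sqrt n(\hat\gamma-\gamma)$ is asymptotically normal with mean zero.*

No smoothing is involved, and none of $\pi$, $G$ and $H$ is estimated.

### 3.3 Two periods are not enough

**Proposition 1.** *Let $T=2$, let $X_t,W_t\in\{0,1\}$, and let (3) and Assumptions 1 and 2 hold with $\beta\ne0$ and $\theta\notin\{0,\beta,-\beta\}$. Suppose that the probabilities $G_2$ are bounded away from zero and one. Suppose also that, given $X_1$, the support of $(\alpha,H_A(\{1\}))$ has non-empty interior. Then the identified set of $\theta$ contains a neighborhood of $\theta$, even if $\beta$ is known.*

## 4 Point-identification in $T$-period panels

### 4.1 Main result

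We now leave the choice probabilities in (1) unspecified. Let $Y_t\in\{1,\dots,J\}$, and let $X_t$ and $W_t$ take values in finite sets $\mathcal X$ and $\mathcal W$. Fix distinct values $\bar w_1,\dots,\bar w_J\in\mathcal W$, and define

$$D(x,a)=\det\big[p(y\mid x,\bar w_j,a)\big]_{j,y=1}^J.$$

**Assumption 4.** *(i) All probabilities $G_t(x\mid\cdot)$ and $H_a(w)$ are positive. (ii) $D(x,a)\ne0$ for all $x$ and $a$.*

Part (i) is an overlap condition, and it rules out time dummies in $X_t$. For binary outcomes, part (ii) says that the shifter changes the choice probability.

We call the shifter *monotone* if the sign of $D(x,a)$ does not vary with $a$. For binary outcomes this means that it moves all units in the same direction.

Consider a *design* $d=((x_1,w_1),\dots,(x_k,w_k))$. If this design were assigned exogenously, a unit of type $a$ would have outcomes $c=(c_1,\dots,c_k)$ with probability $\prod_l p(c_l\mid x_l,w_l,a)$. We will recover these probabilities, up to a weight, from data generated with feedback.

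To see the idea, take a binary outcome and a binary shifter, and write $p_w=p(1\mid x,w,a)$. Consider the event that $X_1=X_2=x$, a success is followed by a failure, and exactly one of $W_1,W_2,W_3$ equals one. Up to a common factor, the three possible positions of that one have probabilities

$$q_1=p_1(1-p_0),\qquad q_2=p_0(1-p_1),\qquad q_3=p_0(1-p_0).$$

The feedback process appears only in the common factor, because the path of outcomes and covariates is the same in all three cases. Now

$$q_3-q_2=(p_1-p_0)\,p_0,\qquad q_1-q_3=(p_1-p_0)(1-p_0).$$

These two contrasts reproduce the distribution of one exogenous outcome at $(x,0)$.

In general, we assign to entry $l$ of the design the $J$ periods $t(l,y)=(l-1)J+y$, for $y=1,\dots,J$, and the reference period $Jk+l$. Define the event

$$E_d=\{X_{t(l,y)}=x_l\text{ and }Y_{t(l,y)}=y\text{ for all }l\le k,\ y\le J\}.$$

Let $\Gamma_d(a)$ be the product of the feedback probabilities $G_1,\dots,G_{Jk}$ along this path. With $\sigma$ ranging over the permutations of $\{1,\dots,J\}$, set

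$$\zeta_l(j)=\mathbf 1\{W_{t(l,j)}=w_l\}\sum_\sigma\operatorname{sgn}(\sigma)\,\mathbf 1\{W_{Jk+l}=\bar w_{\sigma(j)}\}\prod_{y\ne j}\mathbf 1\{W_{t(l,y)}=\bar w_{\sigma(y)}\},$$

$$Z_d(c)=\mathbf 1\{E_d\}\prod_{l=1}^k\zeta_l(c_l).$$

The statistic $Z_d(c)$ takes values in $\{-1,0,1\}$ and involves no unknown quantity.

**Theorem 2.** *Let $T\ge(J+1)k$, and let Assumptions 1 and 2 hold. Then, for every $c\in\{1,\dots,J\}^k$,*

$$\mathbb E[Z_d(c)\mid A=a]=\omega_d(a)\prod_{l=1}^kp(c_l\mid x_l,w_l,a),\tag{7}$$

*where the weight*

$$\omega_d(a)=\Gamma_d(a)\prod_{l=1}^k\Big[D(x_l,a)\,H_a(w_l)\prod_{j=1}^JH_a(\bar w_j)\Big]$$

*does not depend on $c$. Suppose in addition that Assumption 4 holds and that the sign of $\prod_lD(x_l,a)$ does not vary with $a$. Then*

$$\frac{\mathbb E[Z_d(c)]}{\sum_{c'}\mathbb E[Z_d(c')]}=\int\prod_{l=1}^kp(c_l\mid x_l,w_l,a)\,\pi_d(da),\tag{8}$$

*where $\pi_d(da)\propto\omega_d(a)\pi(da)$ is a probability distribution with the same null sets as $\pi$.*

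The left-hand side of (8) is observable. The right-hand side is the likelihood of a strictly exogenous panel in which $\pi_d$ is the distribution of types given the design. A fixed-effects analysis leaves that distribution unrestricted, so the reweighting does no harm.

To state the consequence, let a *model* be a family $(\mathcal P_\theta)_{\theta\in\Theta}$ of sets of choice probability functions. A population has common parameter $\theta$ if $p(\cdot\mid\cdot,\cdot,A)\in\mathcal P_\theta$ almost surely. We compare three sampling schemes.

- *Strict exogeneity.* Every design has positive probability, the distribution of $A$ given the design is unrestricted, and outcomes are independent given the design and $A$.
- *Feedback.* Assumptions 1, 2 and 4(i) hold.
- *Random assignment.* Each $(X_t,W_t)$ is uniform on $\mathcal X\times\mathcal W$, independently of $A$ and of the past.

We say that $\theta$ is identified in a scheme with $T$ periods if any two of its populations that generate the same distribution of data have the same $\theta$.

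**Corollary 2.** *Suppose that every choice probability function in the model satisfies Assumption 4(ii). Then the following are equivalent:*

*(a) $\theta$ is identified under strict exogeneity for some finite $T$;*

*(b) $\theta$ is identified under feedback for some finite $T$;*

*(c) $\theta$ is identified under random assignment for some finite $T$.*

*If $k$ periods suffice in (a), then $2(J+1)k$ suffice in (b). If the shifter is monotone in every population, then $(J+1)k$ suffice.*

Moment conditions transfer as well. Suppose that $\psi(c,d;\theta)$ has mean zero for every type under strict exogeneity, as in functional differencing (Bonhomme, 2012). By (7), $\sum_c\psi(c,d;\theta)Z_d(c)$ has mean zero under every feedback process.

The rank condition cannot simply be removed. In the logit model with $\beta=0$, statement (a) holds and BDG show that (b) fails.

### 4.2 Examples

*Heterogeneous response to the shifter.* Let $X_t$ and $W_t$ be binary, and let $p(1\mid x,w,a)=\Lambda(\theta x+\alpha_w(a))$. The two individual effects are unrestricted except that $\alpha_1>\alpha_0$. Take $d=((0,0),(1,0))$. Under Assumptions 1, 2 and 4(i), six periods give

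$$e^\theta=\frac{\mathbb E[Z_d(\text{failure},\text{success})]}{\mathbb E[Z_d(\text{success},\text{failure})]}.$$

*Multinomial logit.* Let $\bar w_J$ be a baseline, and for $j<J$ let $\bar w_j$ raise the utility of alternative $j$ only. Subtract row $J$ from the other rows of the matrix defining $D$, and add all other columns to the last. Then $D$ is the determinant of a matrix of order $J-1$ with negative off-diagonal entries and positive row sums. Hence $D>0$ by diagonal dominance.

*Ordered logit.* Let a scalar shifter with non-zero coefficient take $J$ distinct values. A non-trivial linear combination of the $J$ choice probabilities is a rational function of the exponentiated index, with at most $J-1$ zeros. Thus $D\ne0$, and its sign is constant by continuity in $\alpha$.

Under strict exogeneity and the usual normalizations and rank conditions, two periods identify the last two models (Chamberlain, 1980; Muris, 2017). By Corollary 2, $2(J+1)$ periods identify them under feedback.

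## 5 Other error distributions

We return to binary outcomes, with a vector $X_t$ and a scalar $W_t$ that need not be discrete.

### 5.1 Unknown log-concave distributions

**Proposition 2.** *Let $T\ge2$, let Assumptions 1 and 2 hold, and let every $H_a$ be non-degenerate. Suppose that $p(1\mid x,w,a)=F_a(x'\theta+\beta w)$ with $\beta\ne0$. Suppose that each $F_a:\mathbb R\to(0,1)$ is strictly increasing, with $\log F_a$ and $\log(1-F_a)$ strictly concave. Then $\mathbb E[Y_1\operatorname{sgn}(W_1-W_2)]$ has the sign of $\beta$ and, almost surely,*

$$\operatorname{sgn}\mathbb E\big[\mathbf 1\{Y_1=Y_2\}\operatorname{sgn}(W_1-W_2)\mid X_1,X_2\big]=\operatorname{sgn}(\beta\,\theta'\Delta X).\tag{9}$$

*If the support of $\Delta X$ contains a neighborhood of zero, then $\theta$ is identified up to a positive scale factor.*

The functions $F_a$ may be unknown and differ across units. This is a counterpart under feedback of Manski's (1987) result, at the price of log-concavity. Manski uses the units whose outcome changes, whereas (9) uses those whose outcome does not. Among them, the more favorable shifter tends to fall in the period with the less favorable covariates.

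### 5.2 The probit model

Under strict exogeneity, two periods do not permit regular estimation of the fixed-effects probit model (Chamberlain, 2010). A continuous randomized shifter changes this, even with feedback and however small its support.

Suppose that all units share a known shifter density $h$, bounded away from zero on an open interval $I$. Let $\chi\geq0$ be a non-zero smooth function with compact support in $I^2$. Write $\partial_t=\partial/\partial w_t$. For a function $g(x_1,x_2,w_1,w_2)$, define the observable mean

$$L[g]=\mathbb E\left[(2Y_1-1)(2Y_2-1)\,\frac{\partial_1\partial_2\,g(X_1,X_2,W_1,W_2)}{h(W_1)h(W_2)}\right].$$

**Proposition 3.** *Let $T\geq 2$, and let Assumptions 1 and 2 hold with this density. Let $p(1\mid x,w,a)=\Phi(x'\theta+\beta w+\alpha)$ with $\beta\ne0$. Suppose that $X_t$ is bounded and that $\Delta X$ does not lie almost surely in a proper linear subspace. Then $L[\chi RR']$ is positive definite, and*

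$$(\beta\theta',\beta^2)'=L[\chi RR']^{-1}\,L\big[(\partial_2-\partial_1)(\chi R)\big].\tag{10}$$

*Hence $(\theta,\beta)$ is point-identified, and its sample analog is $\sqrt n$-consistent and asymptotically normal.*

The proof integrates by parts, as in score matching (Hyvärinen, 2005). Compared with Honoré and Lewbel (2002), this result replaces large support by normality and exclusion. Unlike our other identification results, it requires the shifter to be independent of the type.

## 6 Restrictions on the shifter

### 6.1 Exclusion and conventional instruments

We now let the feedback process respond to past values of $W$.

**Theorem 3.** *Let (3) hold with $X_t\in\{0,1\}$. Let $W_0,W_1,\dots,W_T$ be observed fair coin flips, each independent of $A$ and of the past, and allow $G_t$ to depend on $W_0,\dots,W_{t-1}$. Suppose that all feedback probabilities are bounded away from zero and one, that $\alpha$ has at least five support points, and that $\theta\notin\{0,\beta,-\beta\}$.*

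*Then, for every $T$, each $\tilde\theta$ close enough to $\theta$ generates the same distribution of data, with the same $\beta$ and $\pi$ and another feedback process.*

The proof is a constructive version of BDG's linear independence argument. Under its conditions, the theorem has three consequences.

First, Assumption 1 cannot be dropped, even if the shifter is randomized and its coefficient is known.

Second, Assumption 2 cannot be weakened to strict exogeneity of $W$. If the distribution of the path of $W$ given the type is unrestricted, we may include that path in the type. The alternative feedback process in Theorem 3 then satisfies Assumption 1.

Third, take $\beta=0$. Then $W_{t-1}$ is a randomized instrument for $X_t$ that is excluded from the outcome equation. Such an instrument is available in every period, and yet $\theta$ is not point-identified. A coin flip that moves only the covariate fails at every $T$, while a coin flip that moves only the outcome succeeds with three periods.

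### 6.2 Serially dependent shifters

Some restriction on the distribution of $W$ is needed, but it need not be serial independence.

**Proposition 4.** *In the setting of Section 4, replace Assumption 2 by*

$$\Pr(W_t=w\mid Y^{t-1},X^t,W^{t-1},A)=H_A(w\mid W_{t-1})>0,$$

*where $W_0$ is an observed component of $A$. If $T\ge|\mathcal W|^2(Jk+1)$, then Theorem 2 holds for modified statistics, with*

$$\omega_d(a)=\Gamma_d(a)\prod_lD(x_l,a)\prod_{w,w'}H_a(w'\mid w)^{Jk+1}.$$

*The equivalence of (a), (b) and (c) in Corollary 2 continues to hold.*

The shifter may therefore follow a Markov chain with an arbitrary positive, unit-specific transition matrix and an unrestricted initial condition.

## 7 Conclusion

One covariate that is transitory and excluded from feedback can undo the failure of point-identification found by BDG. In the logit model it yields a closed-form, three-period moment condition. In finite, time-invariant models satisfying overlap and a rank condition, it makes the same common parameters identifiable under feedback as under strict exogeneity.

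Several questions remain. Theorem 2 recovers a reweighted population, so it does not identify unweighted average effects. Its statistics rely on rare events, and we have not studied efficiency or finite-sample performance. We also have not extended the general reduction to continuous covariates or time effects, although Theorem 1 covers both in the logit case.

# Appendix

## A Proof of Theorem 1

The event $W_1=W_3$ is determined by $V$, and $\phi$ vanishes on it. We therefore work on the event $W^-<W^+$.

By (2), the distribution of $(A,X_1,X_2,Y_1,Y_2,W_1,W_2,W_3)$ is

$$\pi(da)\,G_1(dx_1\mid a)\,G_2(dx_2\mid y_1,x_1,a)\prod_{t=1}^3H_a(dw_t)\prod_{t=1}^2p(y_t\mid x_t,w_t,a).$$

Only the factor $p(y_1\mid x_1,w_1,a)$ changes when $w_1$ and $w_3$ are exchanged. Write $p^\pm(y)=p(y\mid X_1,W^\pm,A)$. Then

$$\Pr(W_1=W^\pm,\,Y_2=y\mid V,A)=\frac{p^\pm(Y_1)\,p(y\mid X_2,W_2,A)}{p^+(Y_1)+p^-(Y_1)}.$$

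Let $\delta=(\delta_\theta',\delta_\beta)'=\tilde\gamma-\gamma$, $S=2Y_1-1$ and $R^\pm=(\Delta X',W_2-W^\pm)'$. Define

$$\xi^\pm=\exp(S\,\delta'R^{\pm})-1,\qquad \rho=\frac{p(Y_1\mid X_2,W_2,A)}{p^+(Y_1)+p^-(Y_1)}.$$

Here $0<\rho\le\exp|\gamma'R^+|$, and the upper bound is a function of $V$. By (6),

$$\begin{aligned}\mathbb E[\phi(\tilde\gamma)\mid V,A]&=\rho\sum_{y=0}^1\Big[p^+(y)e^{-(y-Y_1)\delta'R^+}-p^-(y)e^{-(y-Y_1)\delta'R^-}\Big]\\&=\rho\,\big[p^+(1-Y_1)\,\xi^+-p^-(1-Y_1)\,\xi^-\big].\end{aligned}$$

Setting $\delta=0$ proves (5).

Now impose Assumption 3. Let $\kappa^\pm=\mathbb E[\rho\,p^\pm(1-Y_1)\mid V]$, which is positive and finite. Then

$$\mathbb E[\phi(\tilde\gamma)\mid V]=\kappa^+\xi^+-\kappa^-\xi^-.\tag{A1}$$

Strict monotonicity of $\Lambda$ and of the exponential function gives

$$\operatorname{sgn}(\kappa^+-\kappa^-)=-S\operatorname{sgn}\beta,\qquad\operatorname{sgn}(\xi^+-\xi^-)=-S\operatorname{sgn}\delta_\beta.$$

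Suppose that (A1) vanishes. Then $\xi^+$ and $\xi^-$ have the same sign, and

$$(\kappa^+-\kappa^-)\,\xi^+=-\kappa^-(\xi^+-\xi^-).$$

It follows that $\operatorname{sgn}\xi^\pm=-\operatorname{sgn}(\beta\delta_\beta)$. Since $R$ equals $R^+$ or $R^-$,

$$\operatorname{sgn}(S\,\delta'R)=-\operatorname{sgn}(\beta\delta_\beta)\quad\text{almost surely on }\{W_1\ne W_3\}.$$

If $\delta_\beta\ne0$, this contradicts Assumption 3(ii) with $b=\delta$ or $b=-\delta$. So $\delta_\beta=0$, and the same display gives $\delta_\theta'\Delta X=0$. Assumption 3(i) then implies $\delta_\theta=0$. ∎

## B Proof of Corollary 1

View $g_i(\tilde\gamma)=\phi_i(\tilde\gamma)\mathbf 1\{V_i\le\cdot\}$ as an element of $L^2(\lambda)$, and let $\bar g$ be its sample mean. The function $g_i$ and its first two derivatives in $\tilde\gamma$ are uniformly bounded.

At each $\tilde\gamma$, the averages $\bar g$ and $\partial_j\bar g$ therefore differ from their expectations by $O_p(n^{-1/2})$ in norm. Here $\partial_j$ denotes the derivative in the $j$th parameter. Lipschitz continuity and compactness make the convergence uniform.

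If $\mathbb Eg_i(\tilde\gamma)=0$, then $\mathbb E[\phi(\tilde\gamma)\mathbf 1\{V\le v\}]=0$ for almost every $v$, and hence for every $v$ by right-continuity. This means that $\mathbb E[\phi(\tilde\gamma)\mid V]=0$. By Theorem 1, $\gamma$ is the unique zero of $\|\mathbb Eg_i(\cdot)\|$, so $\hat\gamma$ is consistent.

Let $K_j=\mathbb E\,\partial_jg_i(\gamma)$. If $\sum_j\delta_jK_j=0$, the same reasoning gives $\mathbb E[\sum_j\delta_j\partial_j\phi(\gamma)\mid V]=0$. This conditional mean equals (A1) with $\xi^\pm$ replaced by $S\delta'R^\pm$. The sign argument of Appendix A applies unchanged and gives $\delta=0$. Hence $B=(\langle K_j,K_l\rangle)_{j,l}$ is non-singular.

With probability approaching one, $\langle\partial_j\bar g(\hat\gamma),\bar g(\hat\gamma)\rangle=0$ for all $j$. Moreover,

$$\partial_j\bar g(\hat\gamma)=K_j+o_p(1),\qquad\bar g(\hat\gamma)=\bar g(\gamma)+\sum_l(K_l+o_p(1))(\hat\gamma_l-\gamma_l).$$

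Since $\|\bar g(\gamma)\|=O_p(n^{-1/2})$, we obtain

$$\sqrt n(\hat\gamma-\gamma)=-B^{-1}n^{-1/2}\sum_i\big(\langle K_j,g_i(\gamma)\rangle\big)_j+o_p(1).$$

The summands are i.i.d., bounded and centered, so the central limit theorem applies. ∎

## C Proof of Proposition 1

The following lemma is also used in Appendix H.

**Lemma A1.** *Let $\mu$ be a finite measure, and let $b$ be a bounded vector of functions that are linearly independent in $L^2(\mu)$. Let $g$ take values in $[\varepsilon,1-\varepsilon]$, where $\varepsilon>0$. Suppose that $\tilde b\to b$ and $d\tilde\mu/d\mu\to1$ uniformly, and that $\tilde m\to\int bg\,d\mu$. Then eventually there is a function $\tilde g$ with values in $(0,1)$ such that $\int\tilde b\tilde g\,d\tilde\mu=\tilde m$, and $\tilde g\to g$ uniformly.*

*Proof.* Take

$$\tilde g=g+\tilde b'\Big(\int\tilde b\tilde b'\,d\tilde\mu\Big)^{-1}\Big(\tilde m-\int\tilde bg\,d\tilde\mu\Big).$$

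The Gram matrix converges to a non-singular limit, and the last factor tends to zero. ∎

To prove the proposition, include $X_1$ in the type, and keep $\pi$, $H$ and $\beta$ fixed. Replace $\theta$ by $\tilde\theta$ and $\alpha$ by $\alpha+(\theta-\tilde\theta)X_1$. Choice probabilities at the covariate value $X_1$ are then unchanged.

Fix $(x_1,y_1)$, and let $\mu$ be the distribution of types given $X_1=x_1$. Let $g(a)$ be the probability that $X_2\neq x_1$ after outcome $y_1$. Put

$$h_w=H_a(\{w\}),\qquad f_w=p(y_1\mid x_1,w,a),\qquad r_w=p(1\mid1-x_1,w,a).$$

Of these three functions, only $r_w$ changes with $\tilde\theta$. The distribution of the data is preserved if, for each $(x_1,y_1)$, we preserve the integrals

$$\int h_wh_{w'}f_w\,u\,g\,d\mu,\qquad u\in\{1,f_{w'},r_{w'}\},\quad w,w'\in\{0,1\}.$$

The product $(e^\beta-1)f_0f_1$ equals $e^\beta f_0-f_1$ if $y_1=1$, and $e^\beta f_1-f_0$ if $y_1=0$. So it is enough to preserve the integrals of $g$ against the ten functions

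$$h_w^2f_w\cdot\{1,f_w,r_w\}\quad(w=0,1),\qquad h_0h_1\cdot\{f_0,\ f_1,\ f_0r_1,\ f_1r_0\}.$$

These functions are linearly independent. Indeed, $h_0^2$, $h_0h_1$ and $h_1^2$ are independent polynomials in $h_1$, so each group can be considered separately. As functions of $e^\alpha$, each of $f_0,f_1,r_0,r_1$ has one pole, and none vanishes away from the origin. The four poles are negative, and distinct because $\beta\ne0$ and $\theta\notin\{0,\pm\beta\}$. Inspecting the poles of $r_0,r_1$ and then those of $f_0,f_1$ gives independence within each group.

The ten functions are analytic in $(\alpha,h_1)$, so they remain independent on any open set, and hence in $L^2(\mu)$. Lemma A1 supplies the required feedback probabilities for all $\tilde\theta$ near $\theta$. ∎

## D Proof of Theorem 2

Fix $a$ and a sequence $v_1,\dots,v_{(J+1)k}$ in $\mathcal W$. In (2), sum backwards over all variables after period $(J+1)k$, and then over the outcomes and covariates after period $Jk$. This gives

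$$\Pr\big(E_d,\ W^{(J+1)k}=v\mid A=a\big)=\Gamma_d(a)\prod_{l=1}^k\Big[H_a(v_{Jk+l})\prod_{y=1}^JH_a(v_{t(l,y)})\,p(y\mid x_l,v_{t(l,y)},a)\Big].$$

Both this probability and $\prod_l\zeta_l(c_l)$ factor over $l$, with disjoint sets of coordinates of $v$. The sum over $v$ that defines $\mathbb E[Z_d(c)\mid A=a]$ therefore factors too.

Every term of $\zeta_l(c_l)$ uses the same collection of shifter values, namely $w_l,\bar w_1,\dots,\bar w_J$. So the $l$th factor is

$$H_a(w_l)\prod_{j=1}^JH_a(\bar w_j)\cdot p(c_l\mid x_l,w_l,a)\cdot\sum_\sigma\operatorname{sgn}(\sigma)\prod_{y\ne c_l}p(y\mid x_l,\bar w_{\sigma(y)},a).$$

The last sum is the determinant of $[p(y\mid x_l,\bar w_j,a)]_{j,y}$ with column $c_l$ replaced by ones. Each row of the original matrix sums to one, so this replacement amounts to adding the other columns to column $c_l$. The sum thus equals $D(x_l,a)$ for every $c_l$, which proves (7).

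Summing (7) over $c$ gives $\sum_c\mathbb E[Z_d(c)]=\int\omega_d\,d\pi$. Under the additional conditions, $\omega_d$ is bounded, never zero and of constant sign. Dividing by its integral gives (8). ∎

## E Proof of Corollary 2

*(a) implies (b).* Suppose that $k$ periods suffice in (a). Take two feedback populations with the same distribution of data over $2(J+1)k$ periods.

For each design $d$ of length $k$, apply Theorem 2 to the doubled design $(d,d)$. The product of determinants is a square, so the sign condition holds. Sum (8) over the last $k$ outcomes. For each population, this gives a distribution of types under which the outcome probabilities for $d$ are a known function of the data distribution.

For each of the two populations, form a strictly exogenous population by drawing $d$ uniformly and then drawing the type from that distribution. The new populations keep their respective common parameters and have the same distribution of data. By (a), the parameters coincide. With a monotone shifter, no doubling is needed.

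*(b) implies (c).* Random assignment is a special case of the feedback scheme.

*(c) implies (a).* Suppose that $k$ periods suffice in (c). Let $d^*$ be a design of length $k|\mathcal X||\mathcal W|$ that lists every pair $(x,w)$ exactly $k$ times.

Under strict exogeneity, the distribution of outcomes given $d^*$ determines, by marginalization and reordering,

$$\int\prod_{l=1}^kp(c_l\mid x_l,w_l,a)\,\pi(da\mid d^*)$$

for every design of length $k$. These probabilities describe a $k$-period random assignment in the population $\pi(\cdot\mid d^*)$. By (c), they determine $\theta$. ∎

## F Proof of Proposition 2

Write $s_t=X_t'\theta$. We have

$$\mathbb E[Y_1\operatorname{sgn}(W_1-W_2)\mid X_1,A]=\iint_{w>w'}\big[F_A(s_1+\beta w)-F_A(s_1+\beta w')\big]H_A(dw)H_A(dw'),$$

which has the sign of $\beta$.

Next condition on $A$, $X_1$, $X_2$, $Y_1=Y_2=y$ and $\{W_1,W_2\}=\{w,w'\}$, where $w>w'$. Let $\ell=\log F_A$ if $y=1$, and $\ell=\log(1-F_A)$ if $y=0$. By Lemma 1 applied to the first two periods, the log-odds of $W_1=w$ against $W_1=w'$ are

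$$\big[\ell(s_1+\beta w)-\ell(s_1+\beta w')\big]-\big[\ell(s_2+\beta w)-\ell(s_2+\beta w')\big].$$

By strict concavity, this has the sign of $\beta(s_2-s_1)$. The event $\{Y_1=Y_2,\,W_1\ne W_2\}$ has positive probability given $(X_1,X_2)$, so averaging gives (9).

Finally, suppose that $\tilde\theta$ is not a positive multiple of $\theta$. Then the signs of $\theta'z$ and $\tilde\theta'z$ differ on a non-empty open cone. This cone has positive probability under the support condition. ∎

## G Proof of Proposition 3

Let $\varphi$ be the standard normal density, and let $u_t=x_t'\theta+\beta w_t+\alpha$. Define

$$K=\beta^2\varphi(u_1)\varphi(u_2)>0,\qquad M(da,dx_1,dx_2)=2\sum_{y_1=0}^1\pi(da)\,G_1(dx_1\mid a)\,G_2(dx_2\mid y_1,x_1,a).$$

For each $(y_1,y_2)$,

$$(2y_1-1)(2y_2-1)\,\partial_1\partial_2\big[p(y_1\mid x_1,w_1,a)\,p(y_2\mid x_2,w_2,a)\big]=K.$$

Let $g$ be smooth in $(w_1,w_2)$ with bounded derivatives, and let it vanish outside the support of $\chi$. By (2) and two integrations by parts,

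$$L[g]=\iint gK\,dw\,dM.$$

Put $\tau=\beta\gamma=(\beta\theta',\beta^2)'$. Since $\varphi'(u)=-u\varphi(u)$,

$$(\partial_1-\partial_2)K=\beta(u_2-u_1)K=(R'\tau)K.$$

A further integration by parts gives $L[(\partial_2-\partial_1)g]=L[gR']\tau$. We apply this to each component of $g=\chi R$.

Suppose that $b'L[\chi RR']b=0$. Then $b'R=0$ for $M$-almost every $(x_1,x_2)$ and all $(w_1,w_2)$ in an open set. The coefficient on $\Delta W$ must therefore be zero. The distribution of $(X_1,X_2)$ is absolutely continuous with respect to the corresponding marginal of $M$, so the rank condition gives $b=0$. This proves positive definiteness and (10).

The sign of $\beta$ is identified by the first display of Appendix F. Its sample analog is correct with probability approaching one. All entries in (10) are means of bounded variables, and $\beta\neq0$. The central limit theorem and the delta method complete the proof. ∎

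## H Proof of Theorem 3

Let $h$ denote a history $(w_0,x^{t-1},w^{t-1},y^{t-1})$, and let $\mu_h(da)$ be the joint probability of $h$ and $A\in da$. Each $\mu_h$ has the same null sets as $\pi$.

We construct the alternative feedback process forward in $t$. We maintain two properties: its measures $\tilde\mu_h$ have the same total mass as $\mu_h$, and $d\tilde\mu_h/d\mu_h\to1$ uniformly as $\tilde\theta\to\theta$. At $t=1$ we have $\tilde\mu_h=\mu_h=\pi/2$.

Let $e_{xw}=\Lambda(\theta x+\beta w+\alpha)$, and define $\tilde e_{xw}$ in the same way with $\tilde\theta$. Let $b$ list the constant function and the distinct functions $e_{xw}$. There are four of the latter if $\beta\ne0$ and two if $\beta=0$.

These functions have distinct poles in $e^\alpha$. A non-trivial combination of the entries of $b$ is therefore a non-zero rational function with at most four zeros. Since $\alpha$ has at least five support points, the entries of $b$ are linearly independent in $L^2(\mu_h)$.

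Let $g(a)=\Pr(X_t=1\mid h,A=a)$. By Lemma A1, there is $\tilde g$ converging uniformly to $g$ such that, for $w=0,1$,

$$\int\tilde g\,d\tilde\mu_h=\int g\,d\mu_h,\qquad\int\tilde e_{1w}\,\tilde g\,d\tilde\mu_h=\int e_{1w}\,g\,d\mu_h,$$

$$\int e_{0w}\,\tilde g\,d\tilde\mu_h=\int e_{0w}\,d\tilde\mu_h-\int e_{0w}(1-g)\,d\mu_h.$$

The lemma applies because the last right-hand side converges to $\int e_{0w}\,g\,d\mu_h$.

These equations, together with the equality of total masses and $\tilde e_{0w}=e_{0w}$, show that every extension $(h,x_t,w_t,y_t)$ has the same probability in the two populations.

The ratios $\tilde g/g$ and $(1-\tilde g)/(1-g)$ tend to one uniformly. The ratios of logit probabilities lie between $e^{-|\tilde\theta-\theta|}$ and $e^{|\tilde\theta-\theta|}$. Both properties therefore hold at $t+1$. There are finitely many histories, so the construction succeeds up to $T$ for all $\tilde\theta$ near $\theta$. ∎

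## I Proof of Proposition 4

We use the fact that the probability of a Markov path depends only on its starting point and its transition counts, as in Diaconis and Freedman (1980).

Let $N=Jk$. Consider the directed multigraph on $\mathcal W$ with $N+1$ copies of every edge, including loops. Given a path $v=(v_0,\dots,v_N)$, delete its $N$ edges.

At least one copy of every edge remains, so the graph is still strongly connected. If $v_N=v_0$, all vertices are balanced. Otherwise $v_N$ has one excess outgoing edge, $v_0$ has one excess incoming edge, and the other vertices are balanced. In either case there is an Eulerian trail from $v_N$ to $v_0$. Fix one such trail for each $v$.

The path $v$ followed by this trail uses every transition exactly $N+1$ times. Its probability, given the type and $W_0=v_0$, is $\prod_{w,w'}H_a(w'\mid w)^{N+1}$, whatever $v$ is.

Now delete the indicator involving $W_{Jk+l}$ from each $\zeta_l$. Multiply $Z_d(c)$ by the indicator that the shifters in periods $N+1,\dots,|\mathcal W|^2(N+1)$ follow the trail chosen for $(W_0,\dots,W_N)$.

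Every shifter path that contributes then has the same probability given the type. The determinant calculation of Appendix D gives (7) with the stated weight. Equation (8) and the argument of Appendix E follow as before, with the larger number of periods. ∎
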